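# On the scope of the weighted complementary approximate Karush-Kuhn-Tucker conditions: finitely many weights, rates and degree bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prado, Santos and Simões proved that, under analytic constraints, every *weighted complementary approximate Karush-Kuhn-Tucker* (WCAKKT) sequence is a *complementary approximate Karush-Kuhn-Tucker* (CAKKT) sequence. This work extends the implication to differentiable or locally Lipschitz constraints definable in a polynomially bounded o-minimal structure with rational exponents. Among structures on the real field, the extension is final: in any structure whose open core is not of this kind, some continuously differentiable problem has a WCAKKT point that is not a CAKKT point. In every polynomially bounded o-minimal structure, whatever its exponents, finitely many real weight vectors suffice to test CAKKT, and the complementarity residual of the active constraints is bounded linearly by the distance to the limit point and a sign defect. For continuous piecewise polynomial constraints of degree at most $d$ in $n$ variables, integer weights not exceeding $7^{n-1}d^n$ suffice, regardless of the number of constraints. Weights as large as $d^n$ may be needed.

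**Keywords:** Nonlinear programming, Sequential optimality conditions, O-minimal structures, Nonsmooth optimization

**AMS Classification:** 90C46, 90C30, 49J52, 03C64

# 1 Introduction

The purpose of this work is to determine for which classes of constraints, with which weights, and at what rate a weighted complementarity test forces each complementarity product of an approximate KKT sequence to vanish.

Sequential optimality conditions hold at local minimizers without constraint qualifications, and they justify the stopping criteria of algorithms. The basic one is the approximate KKT (AKKT) condition [1]. The CAKKT conditions [3] also require the product of each multiplier with its constraint to tend to zero. They discard more spurious points and yield KKT points under a weaker constraint qualification [2]. Since the multipliers may be unbounded, they are also harder to verify. For augmented Lagrangian methods, this was done under a Łojasiewicz-type inequality for the infeasibility measure [3, 4].

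Prado, Santos and Simões [16] gave an approach that does not depend on the method. Their WCAKKT conditions require the products to vanish whenever a weighted sum of them does, with weights converging to positive integers. Many algorithms meet this requirement because of the signs of their multipliers. The main theorem of [16], proved by desingularization, states that WCAKKT sequences are CAKKT sequences if the constraints are analytic. An extension to differentiable subanalytic constraints is indicated in [16, Remark 4.1]. That theorem involves all positive integer weights and gives no rate. The accompanying counterexample concerns a sequence whose limit is still a CAKKT point.

We improve the theorem in three ways.

First, we identify its exact scope among structures on the real field. It holds for differentiable or locally Lipschitz constraints definable in a polynomially bounded o-minimal structure with rational exponents. If the open core of a structure is not of this kind, it fails even for limit points. O-minimality is a conclusion of this characterization and not a hypothesis.

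Second, in any polynomially bounded o-minimal structure, one finite set of weights serves all feasible points and all locally Lipschitz objectives. We compute the weighted sum to first order along the whole sequence and deduce a linear bound for the complementarity residual.

Third, for continuous piecewise polynomial constraints, we bound the weights in terms of the degree and the number of variables only. The dependence on the degree is optimal.

These results come from an approximate Euler identity that holds simultaneously for all the constraints (Theorem 4.1). Several of its ingredients have precedents. Pairing the stationarity equation with an Euler-type vector field is the idea of [16], and for analytic constraints the finiteness of the weights can be extracted from that proof by compactness. For one analytic function, Kurdyka, Mostowski and Parusiński [11, Prop. 4.2] obtained finitely many characteristic exponents by differentiating along curves, an argument that also gives the Bochnak-Łojasiewicz inequality [11, Lemma 4.3]. For several complex functions, related finite families of hyperplanes are known as Bernstein-Sato slopes [18] and critical slopes [19]. The residue computation in Proposition 4.2 is of the kind used in [19, Prop. 2.10]. Bounding orders of vanishing by counting critical points goes back to the effective Łojasiewicz inequalities of Gwoździewicz and Kollár, see [10]. We are not aware of earlier versions of the simultaneous nonsmooth identity, of the bound on the weights independent of the number of constraints, or of the characterization of structures.

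The text is organized as follows. Section 2 collects definitions and quoted results. Section 3 states the main theorems, and Section 4 proves them and discusses their tightness. Section 5 gives consequences for algorithms, and Section 6 contains final remarks.

**Notation**

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm.
- $t_+=\max\{t,0\}$, $\mathbb N^*=\{1,2,\dots\}$ and $I_m=\{1,\dots,m\}$.
- $o(r_k)$ stands for $\epsilon_kr_k$ with $\epsilon_k\to0$.
- $\varphi(t)\sim\psi(t)$ means that $\varphi(t)/\psi(t)\to1$ as $t\downarrow0$.

# 2 Preliminaries

Let $U\subset\mathbb R^n$ be open, and consider the problem

$$
\min_{x\in U} f(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (1\le i\le p),\qquad g_i(x)=0\ \ (p<i\le m). \tag{1}
$$

Throughout, $f$ is locally Lipschitz, and each $g_i$ is either locally Lipschitz or differentiable on $U$. The symbol $\partial$ denotes the Clarke subdifferential for locally Lipschitz functions, and $\partial g_i(x)=\{\nabla g_i(x)\}$ otherwise. The gradient of a differentiable function belongs to $\partial$ in both cases. Also, for each $a\in U$,

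$$
|g_i(x)-g_i(a)|=O(\|x-a\|)\quad\text{as }x\to a. \tag{2}
$$

**Definition 2.1** (AKKT and CAKKT [1, 3]). *Let $x^*$ be feasible, and let $\mathcal A=\{i\in I_m:g_i(x^*)=0\}$. An AKKT sequence consists of points $x^k\to x^*$, multipliers $\lambda^k\in\mathbb R^p_+\times\mathbb R^{m-p}$, and vectors $\zeta^k\in\partial f(x^k)$ and $\xi_i^k\in\partial g_i(x^k)$ such that*

$$
\omega^k:=\zeta^k+\sum_{i=1}^m\lambda_i^k\xi_i^k\to0\qquad\text{and}\qquad\lambda_i^k\to0\ \text{ for } i\notin\mathcal A. \tag{3}
$$

*It is a CAKKT sequence if, in addition, $z_i^k:=\lambda_i^kg_i(x^k)\to0$ for all $i\in I_m$. The limit of a CAKKT sequence is a CAKKT point.*

For continuously differentiable data, these are the usual definitions. Note that $z_i^k\to0$ automatically for $i\notin\mathcal A$. With each AKKT sequence we associate

$$
r_k=\|x^k-x^*\|,\qquad \Delta_k=\langle\zeta^k,x^k-x^*\rangle,\qquad
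\delta_k=\min\Big\{\sum_{i\in\mathcal A}(z_i^k)_+,\ \sum_{i\in\mathcal A}(-z_i^k)_+\Big\}.
$$

The vectors $\zeta^k$ are bounded, so $\Delta_k=O(r_k)$. If $f$ is $C^1$, then $\Delta_k=f(x^k)-f(x^*)+o(r_k)$. We call $\delta_k$ the *sign defect*, and we call the sequence *signed* if $\delta_k\to0$. Either of the sign conditions (37) and (38) of [16] makes a sequence signed.

A *structure* $\mathcal S$ on the real field is a collection of subsets of the spaces $\mathbb R^j$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members, and the maps whose graphs are members, are called *definable*. Sets described from definable ones by first-order formulas are definable. In particular, $\partial g_i$ has a definable graph if $g_i$ is definable.

The structure is *o-minimal* if its subsets of $\mathbb R$ are finite unions of points and intervals. It is *polynomially bounded* if each definable function $\mathbb R\to\mathbb R$ is $O(t^j)$ at $+\infty$ for some $j$. Its *field of exponents* $\mathbb K$ consists of the real numbers $\alpha$ for which $t\mapsto t^\alpha$ is definable on $(0,\infty)$. Its *open core* is the smallest structure containing all the open sets of $\mathcal S$.

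The globally subanalytic sets form a polynomially bounded o-minimal structure with $\mathbb K=\mathbb Q$ [8]. Analytic functions and continuous subanalytic functions are definable in it after restriction to a small ball. Quasianalytic Denjoy-Carleman classes generate larger structures of the same kind [17]. Adding real powers to the subanalytic sets gives a polynomially bounded o-minimal structure with $\mathbb K=\mathbb R$ [13].

We use the following published results.

**(F1)** In an o-minimal structure, a definable function on $(0,1)$ is $C^1$ near $0$ and has a limit in $[-\infty,\infty]$ at $0$. A definable set-valued map with nonempty values has a definable selection [8, §4].

**(F2)** An o-minimal structure that is not polynomially bounded defines the exponential function [12]. In a polynomially bounded one, let $\varphi:P\times(0,1)\to\mathbb R$ be definable. There is a finite set $B\subset\mathbb K$ such that, for each $\theta\in P$, either $\varphi(\theta,t)=0$ for all small $t$, or $\varphi(\theta,t)\sim ct^b$ for some $c\ne0$ and $b\in B$. See [13, Prop. 5.2] and [8, §4].

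**(F3)** Let $g$ be locally Lipschitz and definable in an o-minimal structure, and let $x(\cdot)$ be a $C^1$ curve in its domain. For almost every $t$, one has $(g\circ x)'(t)=\langle\xi,x'(t)\rangle$ for all $\xi\in\partial g(x(t))$. See [7, Thm. 5.8], which is based on [6].

**(F4)** If every definable open subset of $\mathbb R$ has finitely many connected components, then the open core of the structure is o-minimal [14].

**(F5)** Consider $n+q$ polynomial equations in $(x,\lambda)\in\mathbb C^n\times\mathbb C^q$, the $j$-th of degree at most $d_j$ in $x$ and at most $e_j$ in $\lambda$. The number of isolated solutions is at most the coefficient of $\alpha^n\beta^q$ in $\prod_j(d_j\alpha+e_j\beta)$ [15].

**(F6)** Call $g$ *piecewise polynomial of degree at most $d$* if it is continuous and agrees at each point with one of finitely many polynomials $P_l$ of degree at most $d$. Such a function is locally Lipschitz, and $\partial g(x)\subset\operatorname{conv}\{\nabla P_l(x):P_l(x)=g(x)\}$ [20, Ch. 4].

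# 3 Tests with prescribed weights and the main results

To say which weights are needed, we let the set of weights in [16, Def. 3.1] vary.

**Definition 3.1** (Weighted test). *Let $\mathcal V\subset(0,\infty)^m$. An AKKT sequence passes the test over $\mathcal V$ if, for every infinite $\mathcal K\subset\mathbb N$ and every sequence $\{w^k\}_{k\in\mathcal K}\subset\mathbb R^m$ converging to an element of $\mathcal V$,*

$$
\lim_{k\in\mathcal K}\langle w^k,z^k\rangle=0\quad\Longrightarrow\quad\lim_{k\in\mathcal K}z^k=0 .
$$

*A WCAKKT sequence is one that passes the test over $(\mathbb N^*)^m$, and its limit is a WCAKKT point.*

A smaller set $\mathcal V$ gives a weaker requirement. Replacing the elements of $\mathcal V$ by positive multiples does not change the test. For $d\ge1$, put

$$
N=\binom{3n-2}{n-1}d^n,\qquad
\mathcal W_{m,n,d}=\Big\{\frac{(b_1,\dots,b_m)}{b_0}\ :\ b_0,\dots,b_m\in\mathbb N^*,\ \ b_0\le b_i\le N\ \ (i\in I_m)\Big\}.
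$$

The binomial coefficient equals $1$ for $n=1$, and it is multiplied by $3(9n^2-1)/(2n(2n+1))<27/4$ when $n$ is replaced by $n+1$. Hence $N\le7^{n-1}d^n$.

**Theorem 3.1 (Main Theorem).** *Suppose that the constraint functions of* (1) *are definable in a polynomially bounded o-minimal structure with field of exponents $\mathbb K$. There is a finite set $\mathcal W\subset(\mathbb K\cap[1,\infty))^m$, depending only on these functions, such that the following hold for every feasible point $x^*$, every locally Lipschitz objective, and every AKKT sequence converging to $x^*$.*

(a) *The sequence is a CAKKT sequence if and only if it passes the test over $\mathcal W$. In particular, if $\mathbb K=\mathbb Q$, every WCAKKT sequence is a CAKKT sequence, with the same multipliers.*

(b) *There are $\sigma>0$ and vectors $w^k$ with $\operatorname{dist}(w^k,\mathcal W)\le r_k^\sigma$ for all large $k$, such that*

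$$
\sum_{i\in\mathcal A}w_i^kz_i^k=-\Delta_k+o(r_k). \tag{4}
$$

(c) *If $M$ is the largest coordinate of an element of $\mathcal W$, then*

$$
\sum_{i\in\mathcal A}|z_i^k|\le|\Delta_k|+\big(M+1+o(1)\big)\delta_k+o(r_k). \tag{5}
$$

*If the constraints are piecewise polynomial of degree at most $d$, one may take $\mathcal W=\mathcal W_{m,n,d}$. In that case $M=N\le7^{n-1}d^n$, and passing the test over $\{1,\dots,N\}^m$ is equivalent to CAKKT.*

**Remark 3.1.** *A differentiable objective with bounded derivatives near $x^*$ is Lipschitz there. Taking for $U$ a small ball around $x^*$, part* (a) *therefore contains [16, Thm. 3.1] and the subanalytic extension of [16, Remark 4.1]. Part* (b) *strengthens [16, Thm. 4.1], which gives the limit zero along a subsequence. The objective need not be definable.*

The second theorem shows that the hypotheses on the structure cannot be relaxed.

**Theorem 3.2.** *Let $\mathcal S$ be any structure on the real field, and let $\ell\in\mathbb N^*$. The following are equivalent.*

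(i) *For every problem* (1) *with constraints definable in $\mathcal S$, each WCAKKT sequence is a CAKKT sequence.*

(ii) *For every problem with two variables, a linear objective and two $C^\ell$ inequality constraints definable in $\mathcal S$, each WCAKKT point is a CAKKT point.*

(iii) *The open core of $\mathcal S$ is o-minimal and polynomially bounded, and its field of exponents is $\mathbb Q$.*

*The equivalence remains true if WCAKKT sequences and points are replaced by signed AKKT sequences and their limits, and the condition on the field of exponents is deleted from* (iii).

# 4 Definable constraints, an approximate Euler identity and the proofs of the main results

If all the $g_i$ are smooth and homogeneous, of degrees $w_i$, Euler's identity reads $\langle\nabla g_i(x),x\rangle=w_ig_i(x)$. Pairing (3) with $x^k$ then gives (4) at $x^*=0$. We show that definable functions satisfy such an identity approximately, with finitely many choices for the vector of degrees.

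For $a\in U$, $x\in U\setminus\{a\}$, $\xi=(\xi_1,\dots,\xi_m)$ with $\xi_i\in\partial g_i(x)$, and $\lambda\in\mathbb R^m$, define

$$
\Phi_a(x,\xi,\lambda)=\Big(\frac{x-a}{\|x-a\|},\ \big(\lambda_i(g_i(x)-g_i(a))\big)_{i\in I_m},\ \|x-a\|\sum_{i=1}^m\lambda_i\xi_i\Big).
$$

Let $\mathcal Z(a)\subset\mathbb R^n\times\mathbb R^m\times\mathbb R^n$ be the set of limits of convergent sequences $\Phi_a(x^k,\xi^k,\lambda^k)$ with $x^k\to a$. We call a finite set $\mathcal W\subset[1,\infty)^m$ an *Euler set* if

$$
\text{for all }a\in U\text{ and }(e,z,u)\in\mathcal Z(a),\text{ there is }w\in\mathcal W\text{ with }\langle w,z\rangle=\langle u,e\rangle. \tag{6}
$$

**Proposition 4.1.** *Functions $g_1,\dots,g_m$ as in Theorem 3.1 have an Euler set contained in $\mathbb K^m$.*

*Proof.* The set $P=\{(a,e,z,u):a\in U,\ (e,z,u)\in\mathcal Z(a)\}$ is definable. By (F1), there are maps $x,\xi,\lambda$, definable jointly in $\theta=(a,e,z,u)\in P$ and $t\in(0,1)$, such that

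$$
0<\|x(t)-a\|<t,\qquad\xi_i(t)\in\partial g_i(x(t)),\qquad\|\Phi_a(x(t),\xi(t),\lambda(t))-(e,z,u)\|<t .
$$

Here $\theta$ is omitted from the notation. Put

$$
r(t)=\|x(t)-a\|,\qquad\gamma_i(t)=g_i(x(t))-g_i(a),\qquad(e(t),z(t),u(t))=\Phi_a(x(t),\xi(t),\lambda(t)).
$$

By (F2), $r(t)\sim c_0t^{b_0}$ with $b_0\ge1$. Each $\gamma_i$ either vanishes for small $t$, in which case we set $b_i=b_0$, or satisfies $\gamma_i(t)\sim c_it^{b_i}$ with $c_i\neq0$. By (2), $b_i\ge b_0$. The exponents lie in a finite subset of $\mathbb K$ independent of $\theta$. Thus the vectors $w=(b_1,\dots,b_m)/b_0$ form a finite set $\mathcal W\subset(\mathbb K\cap[1,\infty))^m$.

Fix $\theta$. If $\varphi$ is definable and $\varphi(t)\sim ct^b$, then $t\varphi'/\varphi$ has a limit by (F1). By l'Hôpital's rule, this limit is $\lim\log|\varphi|/\log t=b$. In the same way, since $e(t)$ is bounded, $te'(t)\to\lim e(t)/\log t=0$. From $x(t)=a+r(t)e(t)$ we obtain

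$$
\frac{tx'(t)}{r(t)}=\frac{tr'(t)}{r(t)}e(t)+te'(t)\to b_0e .
$$

The chain rule, classical or in the form (F3), gives for almost all small $t$

$$
\sum_{i=1}^m\lambda_i(t)\,t\gamma_i'(t)=\Big\langle u(t),\frac{tx'(t)}{r(t)}\Big\rangle .
$$

If $\gamma_i$ vanishes for small $t$, the $i$-th term on the left is zero, and so is $z_i$. Otherwise that term equals $z_i(t)\,t\gamma_i'(t)/\gamma_i(t)$, which tends to $b_iz_i$. In the limit, $\sum_ib_iz_i=b_0\langle u,e\rangle$, which is (6). □

For polynomials we need an explicit Euler set. A direct count of critical points gives a bound that grows with $m$. To avoid this, we show that each relevant weight vector can be detected using at most $2n-1$ multipliers. The standard facts on dimension, normalization, completion and derivations used below can be found in [9].

**Proposition 4.2.** *If $g_1,\dots,g_m$ are polynomials of degree at most $d$, then $\mathcal W_{m,n,d}$ is an Euler set.*

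*Proof.* The argument has four stages: 1) attach a valuation to a point of $\mathcal Z(a)$; 2) derive the Euler relation from it; 3) discard all but $2n-1$ multipliers; 4) bound the values by Bézout's theorem.

After translations, assume that $a=0$ and $g_i(0)=0$ for all $i$. A zero polynomial contributes nothing to (6) and may be given the weight $1$, so assume that no $g_i$ is zero. Let $(e^*,z^*,u^*)\in\mathcal Z(0)$ be the limit associated with a sequence $(x^k,\lambda^k)$. Permuting the variables, assume that $e_1^*\ne0$.

*Stage 1.* Regard $x$ and $\lambda$ as indeterminates, and let $E=\mathbb C(x_1,\dots,x_n)$ and $F=E(\lambda_1,\dots,\lambda_m)$. Define

$$
y_j=\frac{x_j}{x_1},\qquad z_i=\lambda_ig_i,\qquad u_j=x_1\sum_{i=1}^m\lambda_i\frac{\partial g_i}{\partial x_j},\qquad R=\mathbb C[x_1,y,z,u]\subset F .
$$

The fraction field of $R$ is $F$, so $\dim R=n+m$. Along $(x^k,\lambda^k)$, the generators $x_1,y,z,u$ converge to $0$, $e^*/e_1^*$, $z^*$, $e_1^*u^*$, respectively. Taking limits thus defines a $\mathbb C$-algebra homomorphism $\chi:R\to\mathbb C$ with

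$$
\chi(x_1)=0,\qquad\chi(z_i)=z_i^*,\qquad\chi\Big(\sum_ju_jy_j\Big)=\langle u^*,e^*\rangle. \tag{7}
$$

Choose a prime ideal $\mathfrak p\subset\ker\chi$ that is minimal over $x_1R$. By Krull's principal ideal theorem it has height one, so the fraction field of $R/\mathfrak p$ has transcendence degree $n+m-1$ over $\mathbb C$. A prime above $\mathfrak p$ in the normalization of $R$ also has height one. It defines a discrete valuation $\nu$ of $F$ with $\nu\ge0$ on $R$ and $\mathfrak p=\{h\in R:\nu(h)>0\}$.

Since $\nu(x_1)>0$, the restriction of $\nu$ to $E$ is a positive multiple of a valuation $v$ with value group $\mathbb Z$. Let $\mathcal O\subset E$ be the ring of $v$, let $\kappa$ be its residue field, and let $\pi\in E$ satisfy $v(\pi)=1$. Put

$$
b_0=v(x_1),\qquad b_i=v(g_i)\quad(i\in I_m).
$$

As $g_i/x_1\in\mathbb C[x_1,y]\subset R$, these are integers with $1\le b_0\le b_i$.

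*Stage 2.* By Cohen's structure theorem, $F$ embeds in a field of Laurent series in a variable $t$, whose coefficient field contains $\mathbb C$, in such a way that $\nu$ is the order in $t$. Let $D=t\,d/dt$. Modulo $t$, we have $Dh/h\equiv\nu(h)$ for $h\ne0$, and $Dh\equiv0$ when $\nu(h)\ge0$. The chain rule gives

$$
\sum_iz_i\frac{Dg_i}{g_i}=\sum_ju_j\frac{Dx_j}{x_1}=\sum_ju_j\Big(y_j\frac{Dx_1}{x_1}+Dy_j\Big).
$$

Reducing modulo $t$, we find that $\sum_ib_iz_i-b_0\sum_ju_jy_j\in\mathfrak p$. By (7),

$$
\sum_ib_iz_i^*=b_0\langle u^*,e^*\rangle .
$$

It remains to prove that $b_0,\dots,b_m\le N$.

*Stage 3.* The $m+n$ elements $z_i,u_j$ are linear forms in $\lambda$ over $E$, and the $z_i$ are a basis of the space of such forms. Choose $m$ of these elements whose determinant has the least possible value of $v$. Call them $s_1,\dots,s_m$, and call the others $\psi_1,\dots,\psi_n$. By Cramer's rule,

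$$
\psi_j=\sum_{l=1}^mA_{jl}s_l\qquad\text{with }A_{jl}\in\mathcal O. \tag{8}
$$

Denote residues for $\nu$ by bars. By (8), the fraction field $\mathbb C(\bar y,\bar s,\bar\psi)$ of $R/\mathfrak p$ is contained in $\kappa(\bar s)$. Moreover, $\kappa$ has transcendence degree at most $n-1$ over $\mathbb C$, because $v$ is a nontrivial valuation of $E$ that is trivial on $\mathbb C$. Comparing with the transcendence degree $n+m-1$ of Stage 1, we conclude that:

- $\kappa$ has transcendence degree exactly $n-1$;
- $\bar s_1,\dots,\bar s_m$ are algebraically independent over $\kappa$;
- there are $\tau_1,\dots,\tau_{n-1}$ among the $y_j$ and $\psi_j$ whose residues are algebraically independent over $\mathbb C(\bar s)$.

Each $\bar\tau_j$ is a polynomial in $\bar s$ of degree at most one with coefficients in $\kappa$. Let $D_1,\dots,D_{n-1}$ be a basis of the $\mathbb C$-derivations of $\kappa$, extended to $\kappa(\bar s)$ by $D_i\bar s_l=0$. By the Jacobian criterion,

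$$
J=\det\big(D_i\bar\tau_j\big)_{i,j=1}^{n-1}\in\kappa[\bar s]
$$

is nonzero, where $J=1$ if $n=1$. Its degree is at most $n-1$. Fix a monomial that occurs in $J$; it involves at most $n-1$ variables.

Let $T$ be the set of indices $i$ such that $z_i$ is one of the $s_l$ and this $\bar s_l$ does not appear in the fixed monomial. Let $S=I_m\setminus T$. For $i\in S$, either $z_i$ is one of the $n$ forms $\psi_j$, or it corresponds to a variable of the monomial. Therefore

$$
q:=|S|\le2n-1 .
$$

Now substitute $\lambda_i=0$ for $i\in T$, and mark the results with primes. The $|T|$ forms $s_l=z_i$ with $i\in T$ become zero. The remaining $q$ forms, denoted collectively by $s'$, span the linear forms in $(\lambda_i)_{i\in S}$ and hence are a basis. So

$$
F':=E(\lambda_i:i\in S)=E(s').
$$

Let $v'$ be the Gauss extension of $v$ to $F'$: the value of a polynomial in $s'$ is the least value of its coefficients. Its residue field is the rational function field $\kappa(\bar s')$.

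By (8), the residue of $\tau_j'$ is obtained from $\bar\tau_j$ by setting the discarded variables to zero. The Jacobian of these residues is obtained from $J$ in the same way. It still contains the fixed monomial, so it is nonzero. Thus the $q+n-1$ elements $s',\tau'$ have residues that are algebraically independent over $\mathbb C$. Consequently, $L=\mathbb C(s',\tau')$ has transcendence degree $q+n-1$, and $v'$ is trivial on $L$.

*Stage 4.* Let $h$ be $x_1$ or any $g_i$, including those with $i\in T$, and let $b=v(h)\geq1$. A nonzero expression $\sum_jc_jh^j$ with $c_j\in L$ has value $b\min\{j:c_j\ne0\}$. Hence $h$ is transcendental over $L$, the extension $F'/L(h)$ is finite, and the value group of $L(h)$ is $b\mathbb Z$. The values of $1,\pi,\dots,\pi^{b-1}$ are distinct modulo $b$, so these elements are linearly independent over $L(h)$. This gives

$$
b\le[F':L(h)].
$$

The degree on the right is the number of points in a general fiber of the map $(s',\tau',h)$, defined on the open set $\{x_1\ne0\}\subset\mathbb C^n\times\mathbb C^q$. These points are isolated solutions of $n+q$ polynomial equations, once any equation $y_j=c$ is written as $x_j=cx_1$. The equation involving $h$ has degree at most $d$ in $x$ and does not contain $\lambda$. Each of the others has degree at most $d$ in $x$ and at most one in $\lambda$. By (F5), $b$ is at most the coefficient of $\alpha^n\beta^q$ in $d\alpha(d\alpha+\beta)^{n+q-1}$. Thus

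$$
b\le\binom{n+q-1}{n-1}d^n\le\binom{3n-2}{n-1}d^n=N. \qquad\square
$$

We now turn the limiting relation (6) into an exact identity at every point near $a$.

**Theorem 4.1** (Approximate Euler identity). *Under the hypotheses of Theorem 3.1, there is a finite set $\mathcal W\subset(\mathbb K\cap[1,\infty))^m$ with the following property. For each $a\in U$ there is $\sigma>0$ such that, for all $x$ close enough to $a$ and all $\xi_i\in\partial g_i(x)$, there are $X\in\mathbb R^n$ and $\hat w\in\mathbb R^m$ satisfying*

$$
\langle\xi_i,X\rangle=\hat w_i\big(g_i(x)-g_i(a)\big)\qquad(i\in I_m), \tag{9}
$$

$$
\|X-(x-a)\|\le\|x-a\|^{1+\sigma},\qquad\operatorname{dist}(\hat w,\mathcal W)\le\|x-a\|^\sigma. \tag{10}
$$

*For piecewise polynomial functions of degree at most $d$, one may take $\mathcal W=\mathcal W_{m,n,d}$.*

*Proof.* We first show that any Euler set $\mathcal W$ has the stated property. For $x=a$, take $X=0$ and any $\hat w\in\mathcal W$. For $x\ne a$, put $r=\|x-a\|$ and $e=(x-a)/r$. Consider the linear subspace

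$$
H(x,\xi)=\Big\{\Big(\big(\lambda_i(g_i(x)-g_i(a))\big)_{i\in I_m},\ r\sum_i\lambda_i\xi_i\Big):\lambda\in\mathbb R^m\Big\}\subset\mathbb R^{m+n}.
$$

Let $\Pi(x,\xi)$ be the orthogonal projection onto it, and let

$$
\eta(x,\xi)=\min_{w\in\mathcal W}\|\Pi(x,\xi)(w,-e)\| .
$$

We claim that $\eta(x,\xi)\to0$ as $x\to a$, uniformly in $\xi$. Otherwise there is a sequence with $x^k\to a$ along which $\eta$ stays away from zero. Passing to a subsequence, the projections $\Pi_k$ converge to a projection $\Pi_*$, and $e^k\to e^*$. Each $(z,u)$ in the range of $\Pi_*$ is the limit of $\Pi_k(z,u)\in H(x^k,\xi^k)$, so $(e^*,z,u)\in\mathcal Z(a)$. By (6), this range is covered by the finitely many hyperplanes $(w,-e^*)^\perp$ with $w\in\mathcal W$. Being a real vector space, it lies in one of them. For that $w$ we get $\Pi_k(w,-e^k)\to\Pi_*(w,-e^*)=0$, a contradiction.

The supremum of $\eta(x,\xi)$ over $\|x-a\|=t$ and all admissible $\xi$ is a definable function of $t$ that tends to zero. By (F2), there is $\sigma>0$ such that $\eta(x,\xi)\le r^\sigma$ for small $r$. Choose $w$ attaining the minimum in $\eta$, and define

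$$
(\hat w,-\hat e)=(w,-e)-\Pi(x,\xi)(w,-e),\qquad X=r\hat e .
$$

The orthogonality of $(\hat w,-\hat e)$ to $H(x,\xi)$ is exactly (9), and $\eta\le r^\sigma$ gives (10). With Propositions 4.1 and 4.2, this proves the first assertion, and the second one for polynomials.

Now let each $g_i$ be piecewise polynomial, with pieces $P_{il}$. Apply the polynomial case to the list of all the $P_{il}$ and all the differences $P_{il}-P_{il'}$. The number $N$ does not depend on the length of this list.

Call a piece active at $x$ if $P_{il}(x)=g_i(x)$. By continuity, a piece active at a point $x$ close to $a$ is also active at $a$. The difference of two pieces of $g_i$ active at $x$ therefore vanishes at both $x$ and $a$. By (9) for this difference, all such pieces have the same derivative at $x$ in the direction $X$. Pick one active piece $P_{i,l(i)}$ for each $i$. By (F6), every $\xi_i\in\partial g_i(x)$ satisfies

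$$
\langle\xi_i,X\rangle=\langle\nabla P_{i,l(i)}(x),X\rangle=\hat w_{i,l(i)}\big(g_i(x)-g_i(a)\big).
$$

The vector $(\hat w_{i,l(i)})_{i\in I_m}$ lies within $r^\sigma$ of $\mathcal W_{m,n,d}$, as required. □

***Proof of Theorem 3.1.*** Take $\mathcal W$ from Theorem 4.1. For large $k$, apply that theorem with $a=x^*$, $x=x^k$ and $\xi_i=\xi_i^k$, obtaining vectors $X^k$ and $w^k$. Multiply (9) by $\lambda_i^k$ and sum over $i$. By (3), (10) and the boundedness of $\zeta^k$,

$$
\sum_{i=1}^mw_i^k\lambda_i^k\big(g_i(x^k)-g_i(x^*)\big)=\langle\omega^k-\zeta^k,X^k\rangle=-\Delta_k+o(r_k).
$$

The terms with $i\notin\mathcal A$ are $o(r_k)$, by (2) and because $\lambda_i^k\to0$. The other terms equal $w_i^kz_i^k$. This proves (b).

For (a), a CAKKT sequence passes every test. Conversely, suppose that the sequence passes the test over $\mathcal W$ and that $z^k\not\to0$. Since $\mathcal W$ is finite, there is an infinite set $\mathcal K$ along which $\|z^k\|$ stays away from zero and $w^k$ converges to an element of $\mathcal W$. By (4), and since $z_i^k\to0$ for $i\notin\mathcal A$, we have $\langle w^k,z^k\rangle\to0$. The test gives $z^k\to0$ along $\mathcal K$, a contradiction.

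If $\mathbb K=\mathbb Q$, each element of $\mathcal W$ has a positive multiple in $(\mathbb N^*)^m$, so WCAKKT sequences pass the test over $\mathcal W$. Likewise, each element of $\mathcal W_{m,n,d}$ has a positive multiple in $\{1,\dots,N\}^m$.

For (c), let $C_k$ be the larger of the two sums in the definition of $\delta_k$. Then $\sum_{i\in\mathcal A}|z_i^k|=C_k+\delta_k$. Since $1-r_k^\sigma\le w_i^k\le M+r_k^\sigma$, equation (4) gives, for large $k$,

$$
(1-r_k^\sigma)C_k-(M+r_k^\sigma)\delta_k\le\Big|\sum_{i\in\mathcal A}w_i^kz_i^k\Big|\le|\Delta_k|+o(r_k).
$$

As $\Delta_k=O(r_k)$, it follows that $C_k\le|\Delta_k|+(M+o(1))\delta_k+o(r_k)$. Adding $\delta_k$ yields (5). □

All the counterexamples needed for Theorem 3.2 come from one problem.

**Lemma 4.1.** *Let $\phi:\mathbb R\to\mathbb R$ be $C^1$ with $\phi(0)=0$. Suppose that there are $t_k>0$ with $t_k\to0$, $\phi'(t_k)>0$ and*

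$$
\frac{\phi(t_k)}{t_k\phi'(t_k)}\to\beta,
$$

*where $\beta$ is zero or irrational. Then the origin is a WCAKKT point, but not a CAKKT point, of*

$$
\min\ -x_2\quad\text{s.t.}\quad x_1(1+x_2)\le0,\qquad-\phi(x_1)\le0. \tag{11}
$$

*If $\beta=0$, the origin is also the limit of a signed AKKT sequence.*

*Proof.* Both constraints are active at the origin, and the gradient of the Lagrangian is

$$
\big(\lambda_1(1+x_2)-\lambda_2\phi'(x_1),\ -1+\lambda_1x_1\big).
$$

Every AKKT sequence converging to the origin satisfies $\lambda_1^kx_1^k\to1$, and hence $z_1^k\to1$. So the origin is not a CAKKT point.

Take $x^k=(t_k,0)$, $\lambda_1^k=1/t_k$ and $\lambda_2^k=1/(t_k\phi'(t_k))$. The multipliers are positive, the gradient above vanishes, and $z^k\to(1,-\beta)$. If $w^k\to w\in(\mathbb N^*)^2$ along a subsequence, then $\langle w^k,z^k\rangle\to w_1-\beta w_2\ne0$. The premise of the test never holds, so this is a WCAKKT sequence. If $\beta=0$, then $\delta_k\to0$. □

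***Proof of Theorem 3.2.*** The graph of a continuous definable function on an open set is a difference of two definable open sets, so it belongs to the open core. Thus (iii) implies (i), by Theorem 3.1(a). For signed sequences, use Theorem 3.1(c), which holds for any field of exponents. Clearly (i) implies (ii).

Suppose that (iii) fails. In each of the following three cases, we construct a definable $C^\ell$ function $\phi$ to which Lemma 4.1 applies.

*The open core is not o-minimal.* By (F4), some definable open set $V\subset\mathbb R$ has infinitely many components. After a semialgebraic homeomorphism, we may assume that $V\subset(0,1)$. Choose a monotone sequence of distinct components $(a_k,b_k)$. After a translation and possibly a reflection, $0<a_k<b_k\to0$. Then $0\notin V$, since $a_k\notin V$ and $V$ is open. Define $\phi=0$ outside $V$, and

$$
\phi(t)=\big((t-a)(b-t)\big)^{\ell+1}\quad\text{on each component }(a,b)\text{ of }V .
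$$

The endpoints of the component containing $t$ are definable functions of $t$, so $\phi$ is definable. All components have length at most one. Hence, for a constant $C$ depending only on $\ell$,

$$
|\phi^{(j)}(t)|\le C\operatorname{dist}(t,\mathbb R\setminus V)^{\ell+1-j}\qquad(t\in V,\ 0\le j\le\ell).
$$

By induction on $j$, the function $\phi$ is $C^\ell$, with derivatives vanishing outside $V$. As $t\downarrow a_k>0$, we have $\phi'(t)>0$ and $\phi(t)/(t\phi'(t))\to0$. Choose $t_k\in(a_k,b_k)$ with $\phi'(t_k)>0$ for which this ratio is below $1/k$. Then $\beta=0$.

*The open core is o-minimal but not polynomially bounded.* By (F2), the $C^\infty$ function given by $\phi(t)=e^{-1/t^2}$ and $\phi(0)=0$ is definable. Here $\phi(t)/(t\phi'(t))=t^2/2$, so $\beta=0$.

*The open core is o-minimal and polynomially bounded, with an irrational exponent $\alpha$.* Adding an integer to $\alpha$, assume that $\alpha>\ell$. Take $\phi(t)=|t|^\alpha$, for which $\beta=1/\alpha$.

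In each case, Lemma 4.1 shows that (ii) fails. The first two cases also prove the converse for signed sequences, since there $\beta=0$. □

**Discussion** The order $d^n$ in Theorem 3.1 cannot be lowered. We adapt the classical chain of polynomials in [10, Example 1]. Let $f=0$ and consider the $n+1$ equality constraints

$$
g_1=x_1,\qquad g_j=x_j-x_{j-1}^d\ \ (2\le j\le n),\qquad g_{n+1}=x_n^d .
$$

Along $x(t)=(t,t^d,\dots,t^{d^{n-1}})$, their values are $t,0,\dots,0,t^{d^n}$. The gradients of $g_1,\dots,g_n$ form a basis of $\mathbb R^n$ at every point. So there are multipliers with $\lambda_{n+1}=t^{-d^n}$ and $\sum_i\lambda_i\nabla g_i(x(t))=0$. Pairing this equation with $tx'(t)$ gives $\lambda_1t+d^n=0$. With $t=1/k$, we obtain an AKKT sequence such that

$$
z^k=(-d^n,0,\dots,0,1)\quad\text{for all }k .
$$

It is not a CAKKT sequence. Yet it passes the test over any $\mathcal V\subset[1,d^n)^{n+1}$, because $w_{n+1}-d^nw_1<0$ for all $w\in\mathcal V$. Thus weights of size at least $d^n$ are needed. Since $\Delta_k=0$ and $\delta_k=1$, the coefficient of $\delta_k$ in (5) must also be at least $d^n+1$ for this problem.

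The coefficient $1$ of $|\Delta_k|$ in (5) is optimal. For the problem $\min\{-x:x\le0\}$, the sequence $x^k=1/k$, $\lambda^k=1$ has $\delta_k=0$ and $|z^k|=|\Delta_k|=r_k$.

# 5 Algorithmic consequences

In [16, §5], algorithms are shown to generate WCAKKT sequences by verifying a sign condition. Estimate (5) uses that condition directly, so it needs no restriction on the exponents.

**Corollary 5.1.** *Under the hypotheses of Theorem 3.1, every signed AKKT sequence is a CAKKT sequence, and $\sum_{i\in\mathcal A}|z_i^k|=O(r_k+\delta_k)$. If the iterates are feasible and $f$ is $C^1$, then*

$$
\sum_{i\in\mathcal A}|z_i^k|\le|f(x^k)-f(x^*)|+o(r_k).
$$

*Proof.* The first assertion follows from (5), since $\Delta_k=O(r_k)$. At feasible iterates all the $z_i^k$ are nonpositive, so $\delta_k=0$, and $\Delta_k=f(x^k)-f(x^*)+o(r_k)$. □

The second assertion applies to the AKKT sequences of barrier methods. The next result covers quadratic penalty and safeguarded augmented Lagrangian iterations [5], with a separate penalty parameter for each constraint and no relation among their growth rates.

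**Corollary 5.2.** *Assume the hypotheses of Theorem 3.1. Let $x^k$ converge to a feasible point $x^*$, let $\{\bar\lambda^k\}$ be bounded, and let $\rho_i^k\to\infty$ for each $i\in I_m$. Define*

$$
\lambda_i^k=\big(\bar\lambda_i^k+\rho_i^kg_i(x^k)\big)_+\ \ (i\le p),\qquad\lambda_i^k=\bar\lambda_i^k+\rho_i^kg_i(x^k)\ \ (i>p).
$$

*If $\zeta^k+\sum_i\lambda_i^k\xi_i^k\to0$ for some $\zeta^k\in\partial f(x^k)$ and $\xi_i^k\in\partial g_i(x^k)$, then the sequence is a CAKKT sequence, and*

$$
\sum_{i=1}^m|\lambda_i^kg_i(x^k)|\le|\Delta_k|+\big(M+1+o(1)\big)\sum_{i=1}^m\frac{(\bar\lambda_i^k)^2}{4\rho_i^k}+o(r_k).
$$

*Proof.* If $i\notin\mathcal A$, then $\lambda_i^k=0$ for large $k$, so (3) holds. Each $z_i^k$ is either zero or equal to $\bar\lambda_i^kg_i(x^k)+\rho_i^kg_i(x^k)^2$. In both cases $z_i^k\ge-(\bar\lambda_i^k)^2/(4\rho_i^k)$. Hence $\delta_k\le\sum_i(\bar\lambda_i^k)^2/(4\rho_i^k)\to0$, and (5) applies. □

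**Remark 5.1.** *For smooth inequality-constrained problems, sequences satisfying the approximate gradient projection condition have AKKT multipliers with $\lambda_i^k\min\{g_i(x^k),0\}\to0$ [4, Thm. 2.7], so they are signed. By Corollary 5.1, they are CAKKT sequences whenever the constraints are definable in a polynomially bounded o-minimal structure. The analytic case is in [16, Prop. 5.2]. Polynomial boundedness cannot be omitted: for $\phi(t)=e^{-1/t^2}$, the sequence in Lemma 4.1 has this property, and its limit is not a CAKKT point.*

# 6 Final remarks

Among structures on the real field, WCAKKT implies CAKKT precisely when the open core is o-minimal and polynomially bounded, with rational exponents. The sign conditions produced by algorithms imply CAKKT precisely when the open core is o-minimal and polynomially bounded. In both cases, the approximate Euler identity provides a finite set of weights and a linear estimate for the complementarity residual, without smoothness of the constraints.

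Theorem 3.2 characterizes structures, so an individual problem outside these classes may still satisfy the implication. For piecewise polynomial constraints, the largest weight needed in the worst case lies between $d^n$ and $7^{n-1}d^n$, and its exact dependence on $n$ is not determined here. We also give no effective value for the exponent $\sigma$ or for the size of the neighborhood in Theorem 4.1.
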